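\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
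\newcommand{\QE}{\mathcal{QE}_{\bL}}

\title{A direct proof of the error bound for single-shot\\
noise shaping of bandlimited graph data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maly and Veselovska showed that single-shot noise shaping quantizes
$r$-bandlimited data of max-norm one on an $N$-vertex graph to $B$ bits per
entry, with relative error at most $C2^{-B}\theta$ under the brick-wall filter.
Here $\theta=\mu r/\sqrt N$, and $\mu$ is the graph incoherence. We prove their
theorem, with $C=2$, by multiplying two one-line inequalities. No auxiliary
quantization theorem is used. One more line improves the bound to
$\min\{\theta,\theta^2\}/(2^B-1)$, which some runs of the algorithm attain. We
also show that the original guarantee can be had without the preprocessing
step: for a known one-pass quantizer, it follows from the fact that the filter
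has trace $r$.
\end{abstract}

\section{Introduction}

Measurements on sensor networks, meshes and other graphs are often concentrated
on the lowest frequencies of the graph Laplacian \citep{ortega2018}. Such data
can be stored with very few bits per vertex if the rounding error is steered
into the high frequencies, where a low-pass filter removes it. This strategy is
called noise shaping.

\citet{krahmer2023,krahmer2026} shape the noise on a graph iteratively, by
feeding back the error accumulated so far. \citet{maly2026} instead move the
data along the kernel of the filter until almost all entries equal $\pm1$, and
then round once. Their main theorem bounds the error of this \emph{single-shot
noise shaping} (SSNS) method at every bit-level, including one bit. They deduce
it from a theorem of \citet{maly2023} on quantizing neurons, which involves the
operator norms of all square submatrices of maximal size of a data matrix. We
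know of no other proof in the literature.

The rounding procedures used in this note are not new. The walk along the
kernel goes back at least to \citet{beck1981}, and it also underlies the cube
method of \citet{deville2004}. Greedy rounding against an accumulated error is
a classical tool for balancing vectors \citep[Section~2.4]{alon2016}, which
\citet{lybrand2021} applied to neural networks. \citet{sao2026} recently
combined the two procedures to round matrix products.

\subsection{Contribution}

We give a self-contained proof of \citet[Theorem~3.1]{maly2026}, for the same
algorithm and under the same hypotheses, with the explicit constant $C=2$
(Theorem~\ref{thm:main}). We keep the observation of \citet{maly2023} that at
most $r$ entries are actually rounded. Everything else is done in the vertex
domain with the filter itself, so that the neuron theorem, its data complexity
parameter and the passage to Fourier coefficients all drop out. Changing one
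inequality in this proof squares the factor $\mu r/\sqrt N$
(Corollary~\ref{cor:square}).

If one only asks for some efficient quantizer with the guarantee of
Theorem~\ref{thm:main}, then the walk can be dropped as well
(Theorem~\ref{thm:greedy}). This second argument concerns a different quantizer
and is not used in the first.

\textbf{Roadmap.} Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:main} contains the proofs and compares them with the earlier
one. Section~\ref{sec:examples} gives graphs on which the bounds for SSNS are
attained.

\subsection{Notation}

Vectors and matrices are set in bold, and $[N]=\{1,\dots,N\}$. We write
$\langle\cdot,\cdot\rangle$ for the standard inner product, $\|\cdot\|_2$ for
the Euclidean norm and $\|\cdot\|_\infty$ for the max-norm.

\section{Preliminaries on graph data}\label{sec:prelim}

Fix an undirected weighted graph on $N$ vertices and a bandwidth $r\in[N]$. Let
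the columns of $\bX_r\in\R^{N\times r}$ be orthonormal eigenvectors for the $r$
smallest eigenvalues of the normalized Laplacian, with ties resolved in any
fixed way. The \emph{brick-wall filter} is
\[
  \bL=\bX_r\bX_r^T=[\bell_1,\dots,\bell_N]\in\R^{N\times N},
\]
and $\f\in\R^N$ is \emph{$r$-bandlimited} if $\bL\f=\f$. The filter is an
orthogonal projection of rank $r$. In particular, it is symmetric and
$\|\bL\bv\|_2\le\|\bv\|_2$ for all $\bv$.

\begin{definition}[\citealp{shuman2016}; {\citealp[Definition~2.1]{maly2026}}]
The \emph{incoherence} $\mu=\mu(\bX_r)$ is the number for which
$\max_{i\in[N]}\|\bell_i\|_2=\mu\sqrt{r/N}$.
\end{definition}

\section{Quantizing graph data}\label{sec:main}

For an integer $B\ge1$, the $B$-bit alphabet is\footnote{This is the alphabet
listed by \citet{maly2026}. They also quote the step size $4\cdot2^{-B}$, which
agrees with their list only for $B=1$. We follow the list, since their method
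needs $\pm1$ to belong to the alphabet.}
\[
  \calA_B=\{-1,\,-1+2h,\,\dots,\,1-2h,\,1\},
  \qquad h=\frac1{2^B-1}\le2\cdot2^{-B}.
\]
Let $Q$ round each entry to a nearest element of $\calA_B$, with a fixed rule
for ties. It leaves $\pm1$ unchanged and moves any other point of $[-1,1]$ by
at most $h$. The error of a quantized vector $\bq\in\calA_B^N$ is measured by
$\QE(\f,\bq)=\|\bL(\f-\bq)\|_2$.

\subsection{Single-shot noise shaping}

\begin{algorithm}[ht]
\caption{SSNS \citep{maly2023,maly2026}}
\label{alg:ssns}
\begin{algorithmic}
  \STATE \textbf{Input:} filter $\bL$ of rank $r$, data $\f\in[-1,1]^N$,
         bit-level $B$
  \STATE $\bz\leftarrow\f$
  \WHILE{$S=\{i:|z_i|<1\}$ has more than $r$ elements}
    \STATE Choose $\bb\ne\bzero$, supported on $S$, with $\bL\bb=\bzero$
    \STATE $\bz\leftarrow\bz+\alpha\bb$, with the largest $\alpha$ that keeps
           $\bz$ in $[-1,1]^N$
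  \ENDWHILE
  \STATE \textbf{Output:} $\bq=Q(\bz)$
\end{algorithmic}
\end{algorithm}

The method is recalled in Algorithm~\ref{alg:ssns}. The vector $\bb$ exists
because any $r+1$ columns of $\bL$ are linearly dependent. Each step brings a
further entry to $\pm1$ and changes no entry outside $S$, so the loop ends.

Only three features of the loop matter: \emph{$\bz$ moves along $\ker\bL$, it
stays in $[-1,1]^N$, and it stops with at most $r$ entries in $(-1,1)$.} By a
\emph{run of SSNS} we mean any passage from $\f$ to $\bz$ with these features,
followed by $\bq=Q(\bz)$. This includes the version in
\citet[Algorithms~1 and~2]{maly2026}, whose bookkeeping differs slightly. Its
moves, including the initial one on the entries with $\bell_i=\bzero$, lie in
$\ker\bX_r^T=\ker\bL$. They keep $\|\bz\|_\infty=1$, and its exit test is the
third feature.

\begin{theorem}[{\citealp[Theorem~3.1]{maly2026}}, with $C=2$]\label{thm:main}
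On any undirected graph, let $\f$ be $r$-bandlimited with $\|\f\|_\infty=1$.
For every $B\ge1$, the output $\bq$ of every run of SSNS satisfies
\begin{equation}\label{eq:main}
  \frac{\QE(\f,\bq)}{\|\f\|_2}
  \le\frac{1}{2^B-1}\cdot\mu\cdot\frac{r}{\sqrt N}
  \le2\cdot2^{-B}\cdot\mu\cdot\frac{r}{\sqrt N}.
\end{equation}
\end{theorem}

\begin{proof}
The final vector $\bz$ has $\bL\bz=\bL\f$. Rounding changes at most $r$ of its
entries, each by at most $h$. Hence
\begin{equation}\label{eq:error}
  \|\bL(\f-\bq)\|_2=\|\bL(\bz-\bq)\|_2\le\|\bz-\bq\|_2\le h\sqrt r.
\end{equation}
Choose $j$ with $|f_j|=1$. Since $\f=\bL\f$, the Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq:peak}
  1=|\langle\bell_j,\f\rangle|\le\mu\sqrt{r/N}\,\|\f\|_2.
\end{equation}
Multiply \eqref{eq:error} by \eqref{eq:peak} and divide by $\|\f\|_2$.
\end{proof}

This completes the proof of the theorem of Maly and Veselovska. A change of one
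step gives a better bound whenever $\mu r<\sqrt N$.

\begin{corollary}\label{cor:square}
Put $\theta=\mu r/\sqrt N$. Under the assumptions of Theorem~\ref{thm:main},
\[
  \frac{\QE(\f,\bq)}{\|\f\|_2}\le\frac{\min\{\theta,\theta^2\}}{2^B-1}.
\]
\end{corollary}

\begin{proof}
The bound $h\theta$ is \eqref{eq:main}. For the bound $h\theta^2$, replace
\eqref{eq:error} by
\[
  \|\bL(\bz-\bq)\|_2\le\sum_{i=1}^N|z_i-q_i|\,\|\bell_i\|_2
  \le rh\cdot\mu\sqrt{r/N},
\]
and multiply by \eqref{eq:peak} as before.
\end{proof}

\subsection{The same guarantee without preprocessing}

In SSNS, the number $r$ in \eqref{eq:error} is the rank of $\bL$. It is also
the trace of $\bL$, and this leads to the same estimate without a walk, a
dimension count or a termination argument. Visit the vertices once, in any
order, which we take to be $1,\dots,N$. Starting from $\bu_0=\bzero$, set
\begin{equation}\label{eq:greedy}
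  q_i\in\operatorname*{arg\,min}_{p\in\calA_B}\|\bu_{i-1}+(f_i-p)\bell_i\|_2,
  \qquad
  \bu_i=\bu_{i-1}+(f_i-q_i)\bell_i.
\end{equation}
This is the greedy rule of \citet{lybrand2021}, applied to the columns of
$\bL$. On graphs, error feedback of this kind is due to
\citet{krahmer2023,krahmer2026}.

\begin{theorem}\label{thm:greedy}
On any undirected graph, let $\f$ be $r$-bandlimited with $\|\f\|_\infty=1$.
For every $B\ge1$, the vector $\bq$ computed by \eqref{eq:greedy} satisfies
\eqref{eq:main}.
\end{theorem}

\begin{proof}
Draw $p$ at random from two adjacent elements $a\le f_i\le a+2h$ of $\calA_B$,
so that its mean is $f_i$. Its variance is $(f_i-a)(a+2h-f_i)\le h^2$. A
minimum is at most an average, so
\[
  \|\bu_i\|_2^2
  \le\mathbb E\,\|\bu_{i-1}+(f_i-p)\bell_i\|_2^2
  \le\|\bu_{i-1}\|_2^2+h^2\|\bell_i\|_2^2.
\]
Now $\bu_N=\bL(\f-\bq)$ and
$\sum_i\|\bell_i\|_2^2=\operatorname{tr}\bL=r$. Summing over $i$ gives
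$\|\bL(\f-\bq)\|_2\le h\sqrt r$, and we multiply by \eqref{eq:peak}.
\end{proof}

The averaging step is the standard one for balancing vectors; see
\citet[Section~2.4]{alon2016} and the conditional-expectation completion of
\citet{sao2026}. We have only added that the increments sum to the trace of the
filter.

\subsection{Comparison with the earlier proof}

The proof of \citet{maly2026} has four steps. It rewrites the error in Fourier
coordinates. It invokes \citet[Theorem~2.2]{maly2023}, which bounds that error
in terms of the largest operator norm $\Gamma$ of an $r\times r$ submatrix of
$\bX_r^T$. It shows that $\Gamma\le1$. Finally, it bounds $\|\f\|_2$ from below
by expanding $\f$ in the eigenbasis and expressing $\mu$ as a mixed operator
norm of $\bX_r$.

Line \eqref{eq:error} replaces the first three steps, including the proof of
the imported theorem. A projection contracts every vector, so there is no need
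to restrict it to the rounded entries and then estimate the restriction. Line
\eqref{eq:peak} is the inequality of the fourth step, read off from one column
of $\bL$. The two proofs thus rest on the same sparsity of $\bz-\bq$, and the
simplification lies in removing the intermediate objects. In the earlier
language, Corollary~\ref{cor:square} corresponds to the additional estimate
$\Gamma\le\theta$.

Theorem~\ref{thm:greedy} does not use sparsity, and its quantizer is also
cheaper. If $\bell_i\ne\bzero$, one can take
$q_i=Q(f_i+\langle\bu_{i-1},\bell_i\rangle/\|\bell_i\|_2^2)$; otherwise any
element of $\calA_B$ will do. Storing $\bX_r^T\bu_i$ in place of $\bu_i$, the
pass takes $\calO(rN)$ operations once $\bX_r$ is known. The accelerated
implementation of SSNS used by \citet{maly2026} takes $\calO(r^2N)$.

\section{Worst-case examples}\label{sec:examples}

The following examples show that the short proof loses nothing in the worst
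case. They cover both $\theta<1$ and $\theta\ge1$.

\begin{proposition}\label{prop:sharp}
Let $n\ge2$ and $r\ge4$ be powers of two. Take the disjoint union of $r$ copies
of the complete graph $K_n$, and let $\f$ be the indicator of the first copy.
Then $\f$ is $r$-bandlimited, $\theta=\sqrt{r/n}$, and for every $B\ge1$ some
choice of $\bb$ in Algorithm~\ref{alg:ssns} gives equality in
Corollary~\ref{cor:square}.
\end{proposition}

\begin{proof}
The kernel of the normalized Laplacian is spanned by the indicators of the $r$
copies, so $\bL$ averages over each copy. Thus $\bL\f=\f$ and
$\|\bell_i\|_2^2=1/n=r/N$. This gives $\mu=1$ and $\theta=\sqrt{r/n}$.

Let $m=\min\{n,r\}$. Then $n-m$ is even, and $r/m$ is an integer smaller than
$r$. Define $\bz$ to be $1$ on the first copy. On $r/m$ further copies, give it
$m$ zeros each. Fill the remaining places of every copy with equally many
entries $+1$ and $-1$. Then $\bb=\bz-\f$ lies in $\ker\bL$ and vanishes on the
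first copy. The vector $\f$ has $n(r-1)>r$ zeros, while $\bz$ has exactly $r$.
So the loop is entered, the direction $\bb$ is admissible with $\alpha=1$, and
the loop ends at $\bz$ after this one step.

Rounding replaces all zeros of $\bz$ by the same value $Q(0)\in\{-h,h\}$. Hence
the entries of $\bL(\bz-\bq)$ have modulus $mh/n$ on $r/m$ copies and vanish
elsewhere. Since $\|\f\|_2=\sqrt n$,
\[
  \frac{\QE(\f,\bq)}{\|\f\|_2}
  =\frac1{\sqrt n}\cdot\sqrt{\frac{nr}{m}}\cdot\frac{mh}{n}
  =h\,\frac{\sqrt{rm}}{n}
  =h\min\{\theta,\theta^2\}.\qedhere
\]
\end{proof}

For $n=r$ and $B=1$, both inequalities in \eqref{eq:main} are equalities. The
constant $C=2$ therefore cannot be lowered.

\section{Discussion}

The error bound for SSNS is the product of two facts: the filtered rounding
error has norm at most $h\sqrt r$, and bandlimited data with a peak of height
one have norm at least $\mu^{-1}\sqrt{N/r}$. The first fact follows from the
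rank of the filter for SSNS, and from its trace for the one-pass rule. Neither
fact uses anything about the graph beyond the projection $\bL$.

\textbf{Limitations.} Like the original theorem, our statements concern exactly
bandlimited data, the brick-wall filter and exact arithmetic. The squared bound
is proved for SSNS only, and not for the rule \eqref{eq:greedy}.
Proposition~\ref{prop:sharp} uses disconnected graphs and an unfavorable kernel
direction. It does not exclude better bounds for a specific choice of
directions, or for other quantizers such as the combined scheme of
\citet{sao2026}.

\begin{thebibliography}{99}

\bibitem[Alon and Spencer(2016)]{alon2016}
N.~Alon and J.~H. Spencer.
\newblock \emph{The Probabilistic Method}.
\newblock Wiley, fourth edition, 2016.

\bibitem[Beck and Fiala(1981)]{beck1981}
J.~Beck and T.~Fiala.
\newblock ``Integer-making'' theorems.
\newblock \emph{Discrete Applied Mathematics}, 3(1):1--8, 1981.

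\bibitem[Deville and Till\'e(2004)]{deville2004}
J.-C. Deville and Y.~Till\'e.
\newblock Efficient balanced sampling: the cube method.
\newblock \emph{Biometrika}, 91(4):893--912, 2004.

\bibitem[Krahmer et~al.(2023)]{krahmer2023}
F.~Krahmer, H.~Lyu, R.~Saab, A.~Veselovska, and R.~Wang.
\newblock Quantization of bandlimited graph signals.
\newblock In \emph{International Conference on Sampling Theory and Applications
(SampTA)}, pages 1--5, 2023.

\bibitem[Krahmer et~al.(2026)]{krahmer2026}
F.~Krahmer, H.~Lyu, R.~Saab, J.~Qian, A.~Veselovska, and R.~Wang.
\newblock Low-bit quantization of bandlimited graph signals via iterative
methods.
\newblock arXiv:2601.18782, 2026.

\bibitem[Lybrand and Saab(2021)]{lybrand2021}
E.~Lybrand and R.~Saab.
\newblock A greedy algorithm for quantizing neural networks.
\newblock \emph{Journal of Machine Learning Research}, 22(156):1--38, 2021.

\bibitem[Maly and Saab(2023)]{maly2023}
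J.~Maly and R.~Saab.
\newblock A simple approach for quantizing neural networks.
\newblock \emph{Applied and Computational Harmonic Analysis}, 66:138--150, 2023.

\bibitem[Maly and Veselovska(2026)]{maly2026}
J.~Maly and A.~Veselovska.
\newblock Reliable one-bit quantization of bandlimited graph data via
single-shot noise shaping.
\newblock arXiv:2602.08669, 2026.

\bibitem[Ortega et~al.(2018)]{ortega2018}
A.~Ortega, P.~Frossard, J.~Kova\v{c}evi\'c, J.~M.~F. Moura, and
P.~Vandergheynst.
\newblock Graph signal processing: overview, challenges, and applications.
\newblock \emph{Proceedings of the IEEE}, 106(5):808--828, 2018.

\bibitem[Sao et~al.(2026)]{sao2026}
P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi, and S.~Seal.
\newblock Product-aware deterministic rounding for quantized matrix
multiplication.
\newblock arXiv:2609.31641, 2026.

\bibitem[Shuman et~al.(2016)]{shuman2016}
D.~I. Shuman, B.~Ricaud, and P.~Vandergheynst.
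\newblock Vertex-frequency analysis on graphs.
\newblock \emph{Applied and Computational Harmonic Analysis}, 40(2):260--291,
2016.

\end{thebibliography}

\end{document}
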